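# A Short Proof of the Optimal Synthesis for Nonholonomic Vehicles With Side Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the shortest path synthesis of Salaris, Pallottino and Bicchi for a unicycle that must reach a goal position while a landmark stays inside an on-board sensor cone. The proof covers every orientation of the cone and every aperture strictly between $0$ and $\pi$. As in the original problem, the vehicle may reverse and turn on the spot, and paths may pass through the landmark. Apart from elementary limiting cases, a shortest path is a rotated and scaled arc of one explicit curve, and one inequality proves that it is globally optimal. The optimal words and the partition of the plane are read off this curve.

## 1 Introduction

A wheeled robot guided by a camera, or an underwater vehicle inspecting an object with a side-scan sonar, may move only in ways that keep its landmark visible. When the sensor is rigidly mounted, this confines the angle between the heading and the line of sight to an interval, which need not contain zero. This paper concerns shortest paths under that constraint.

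The description of shortest paths by finitely many words goes back to Dubins [3] and to Reeds and Shepp [6]. For a symmetric frontal sensor, Bhattacharya, Murrieta-Cid and Hutchinson [1] identified segments and logarithmic spirals as the building blocks. The synthesis with four-arc words was obtained by Salaris, Fontanelli, Pallottino and Bicchi [7]; see also Hayet, Esteves and Murrieta-Cid [4]. The closest work is that of Salaris, Pallottino and Bicchi [8], whose theorem we reprove. For any sensor orientation and aperture at most $\pi/2$, it gives a language of at most 15 words and a corresponding partition of the plane. The same authors have a later journal paper on the subject [9], which we have not consulted; our comparisons refer to [8].

The argument in [8] derives extremals from necessary conditions, obtains existence from Filippov's theorem, and excludes concatenations one at a time. It then minimizes length formulas for starting points on a circle, extends the result to the plane, and passes to the other sensor configurations by deformation. We need none of these steps. We write down a single curve and check its optimality by the classical verification method of Weierstrass and Carathéodory [2]. Describing the curve through a support function is close in spirit to Lokutsievskiy's convex trigonometry [5]. The contribution here is the explicit curve and its verification function, and the proofs use only one-variable calculus.

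Section 3 finds a shortest path from every point. Section 4 computes the thresholds and switching loci for side sensors, correcting one coefficient in [8]. Section 5 gives the partition, including a border that arises for narrow side sensors and is not discussed in [8]. Section 6 treats the remaining orientations.

## 2 Problem Definition

We use the model and notation of [8]. The landmark is the origin $O$ of the complex plane, the vehicle is at $\rho e^{i\psi}$, and the goal is $P=\rho_P>0$. With $\beta$ the bearing of the landmark, and $\nu,\omega$ the forward and angular velocities,
$$
\dot\rho=-\nu\cos\beta,\qquad \rho\dot\psi=\nu\sin\beta,\qquad \dot\beta=\dot\psi-\omega .
$$
The controls range over a compact convex neighbourhood of zero. A sensor with orientation $\Gamma$ and aperture $\delta$ imposes
$$
\phi_1\le\beta\le\phi_2,\qquad \phi_1=\Gamma-\tfrac\delta2,\quad \phi_2=\Gamma+\tfrac\delta2 .
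$$
Throughout, $0<\delta<\pi$. We also assume $0\le\Gamma\le\pi/2$, a normalization removed in Section 6. The sensor is *Frontal* if $\phi_1<0$, *Side* if $0<\phi_1<\phi_2<\pi/2$, and *Lateral* if $0<\phi_1<\pi/2<\phi_2$.

Parametrize by arc length, and put $\alpha=\beta$ in backward motion and $\alpha=\beta+\pi$ in forward motion. Then
$$
\rho'=\cos\alpha,\qquad \rho\psi'=-\sin\alpha,\qquad \alpha\in K:=[\phi_1,\phi_2]\cup[\phi_1+\pi,\phi_2+\pi]. \tag{1}
$$
A *feasible path* is a rectifiable curve that satisfies (1) almost everywhere away from $O$. Every trajectory of the vehicle traces such a path. Feasibility is preserved by reversal and by *similarities* $z\mapsto cz$, $c\in\mathbb C\setminus\{0\}$. Given $Q$, we seek a shortest feasible path from $Q$ to $P$.

The letter $S$ denotes a segment. The letter $E_i$ denotes an arc of constant bearing $\phi_i$, that is, a logarithmic spiral, possibly reduced to a circle or a radial line. Superscripts $+$ and $-$ mean forward and backward, and $*$ is a rotation on the spot. Such rotations adjust $\beta$ within $[\phi_1,\phi_2]$ at no cost, so the initial and final headings play no role. Arcs in a word may have zero length. Reversing a path reverses its word and exchanges the signs.

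As in [8], paths through $O$ are admitted. This includes spirals that reach $O$ with finite length after infinitely many turns.

## 3 Shortest path synthesis

We first choose an angular coordinate suited to the sensor. Put
$$
\phi_0=\max(\phi_1,0),\qquad \mu=\cos\phi_0,\qquad \tau=\tan\phi_0,\qquad \chi=\psi+\tau\ln(\rho/\rho_P).
$$
Since $\phi_2\le\pi-\phi_1$, we have $\max_K|\cos\alpha|=\mu$. Thus every feasible path satisfies
$$
|\rho'|\le\mu,\qquad \rho\chi'=\tau\cos\alpha-\sin\alpha=-\frac{\sin(\alpha-\phi_0)}{\mu}. \tag{2}
$$
The curves $\chi=\text{const}$ have bearing $\phi_0$ and attain $|\rho'|=\mu$. We denote them by $E_0$. They are the spirals $E_1$ if $\phi_1>0$, and radial lines otherwise.

The *drop* of a path avoiding $O$ is the initial minus the final value of $\chi$, followed continuously along the path. Similarities preserve it.

### The master curve

For $s\in\mathbb R$ let
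$$
R(s)=\max_{\alpha\in K}\,(s\cos\alpha+\sin\alpha). \tag{3}
$$
This function is continuous and positive, and $R(s)/|s|\to\mu$ as $|s|\to\infty$.

Write $s=\cot\eta$ with $0<\eta<\pi$. The expression in (3) is $\cos(\alpha-\eta)/\sin\eta$, so the maximizer $\alpha_s$ is the point of $K$ nearest to $\eta$. It lies in the first interval of $K$ if $\eta<\Gamma+\pi/2$, and in the second if $\eta>\Gamma+\pi/2$. In terms of the *switching values*
$$
\sigma_*=-\tan\Gamma,\qquad \sigma_1=\cot\phi_1,\qquad \sigma_2=\cot\phi_2,
$$
it is given by the following tables.

| $\phi_1\ge0$ | $s<\sigma_*$ | $\sigma_*<s<\sigma_2$ | $\sigma_2<s<\sigma_1$ | $s>\sigma_1$ |
|---|---|---|---|---|
| $\alpha_s$ | $\phi_1+\pi$ | $\phi_2$ | $\eta$ | $\phi_1$ |
| arc | $E_1^+$ | $E_2^-$ | $S^-$ | $E_1^-$ |

| $\phi_1<0$ | $s<\sigma_1$ | $\sigma_1<s<\sigma_*$ | $\sigma_*<s<\sigma_2$ | $s>\sigma_2$ |
|---|---|---|---|---|
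| $\alpha_s$ | $\eta$ | $\phi_1+\pi$ | $\phi_2$ | $\eta$ |
| arc | $S^+$ | $E_1^+$ | $E_2^-$ | $S^-$ |

In the first table, the last arc is absent if $\phi_1=0$ (read $\sigma_1=+\infty$), and the first is absent if $\Gamma=\pi/2$ (read $\sigma_*=-\infty$).

On each interval, either $\alpha_s$ is constant, or $\alpha_s=\eta$ and $R=\sqrt{1+s^2}$. In both cases $R'=\cos\alpha_s$.

**Definition 1.** The *master curve* is $\gamma(s)=R(s)e^{i\psi(s)}$, where $R\psi'=-\sin\alpha_s$.

It satisfies (1), with $s$ as arc length. Where $\alpha_s=\eta$ we have $\psi'=-\sin^2\eta=\eta'$, so the velocity $e^{i(\psi-\eta)}$ is constant. Hence the arcs of $\gamma$ are those listed in the tables, with a rotation on the spot at $\sigma_*$ only.

**Remark 1.** Formula (3) is suggested by the conservation laws of Clairaut and Noether. Rotational symmetry makes the momentum conjugate to $\psi$ constant, and scaling makes the momentum conjugate to $\ln\rho$ grow like arc length. After normalization, the vanishing of the Hamiltonian reads $\rho=R(s)$. No proof below relies on this.

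Let $\Theta(s)$ be the value of $\chi$ along $\gamma$, and call the unbounded $E_1$ arcs of $\gamma$, if any, its *tails*. The tables show that $\alpha_s$ is nonincreasing, lies in $[\phi_0,\phi_0+\pi]$, and takes the two end values only on tails. By (2), $\Theta$ is constant on the tails and has negative derivative on the other arcs.

An unbounded straight arc occurs only when $\tau=0$, so $\Theta$ is bounded on it. We may therefore rotate $\gamma$ so that $\Theta(+\infty)=0$, and we put
$$
\Lambda=\Theta(-\infty).
$$
This total drop is finite if $\Gamma<\pi/2$. If $\Gamma=\pi/2$, then $\phi_2=\pi-\phi_1$, and on the initial arc $E_2^-$ we have
$$
R'=-\mu,\qquad \Theta=2\tau\ln R+\text{const}, \tag{4}
$$
so $\Lambda=\infty$.

**Proposition 1.** *Let $0<\Delta<\Lambda$. The arcs $\gamma[a,b]$ with drop $\Delta$ form a continuous one-parameter family, running from $a\to-\infty$ to $b\to+\infty$. Along it $a$ and $b$ are nondecreasing and the ratio $R(a)/R(b)$ is nonincreasing. Arcs of the family with equal ratios are similar. The range of the ratio is $(0,\infty)$ if $\Gamma<\pi/2$, and $(0,e^{\Delta/(2\tau)}]$ if $\Gamma=\pi/2$.*

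The proof, given in the Appendix, slides a chord along $\gamma$, which is convex in the coordinates $(\chi,\ln\rho)$.

**Definition 2.** For $\rho_0,\rho_1,\Delta>0$, the *standard path* from radius $\rho_0$ to radius $\rho_1$ is defined as follows.

1. If $\Delta\ge\Lambda$, it is $E_0^+*E_0^-$ through $O$.
2. If $\Gamma=\pi/2$ and $\rho_0>\rho_1e^{\Delta/(2\tau)}$, it is $E_1^+*E_2^-$, switching at radius $\rho_1e^{\Delta/(2\tau)}$.
3. Otherwise it is the arc $\gamma[a,b]$ with drop $\Delta$ and ratio $\rho_0/\rho_1$, scaled by $\rho_1/R(b)$.

Its length is denoted by $\ell(\rho_0,\rho_1,\Delta)$.

In cases 2 and 3 the drop is $\Delta$, and in case 1 the two halves can be rotated independently. So the standard path can be placed to join any two points at these radii whose $\chi$ coordinates differ by $\Delta$ modulo $2\pi$.

### Optimality

**Theorem 1.** *A feasible path from radius $\rho_0$ to radius $\rho_1$ that meets $O$, or has drop at least $\Delta$, has length at least $\ell(\rho_0,\rho_1,\Delta)$.*

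*Proof.* Let $H(s)=-(s+\tau)/R(s)$. Since $R=s\cos\alpha_s+\sin\alpha_s$ and $R'=\cos\alpha_s$,
$$
H'=\frac{\tau\cos\alpha_s-\sin\alpha_s}{R^2}=\frac{\Theta'}{R},\qquad H(\pm\infty)=\mp\frac1\mu .
$$
Hence $H=h\circ\Theta$ for a nondecreasing Lipschitz function $h$ on $\mathbb R$. It equals $-1/\mu$ on $(-\infty,0]$ and $1/\mu$ on $[\Lambda,\infty)$, and on $(0,\Lambda)$ it satisfies $h'(\Theta(s))=1/R(s)$.

We claim that the length $L$ of the given path satisfies
$$
L\ \ge\ \rho_0\,h(y+\Delta)-\rho_1\,h(y)\qquad\text{for every }y\in\mathbb R. \tag{5}
$$
If the path meets $O$, then $L\ge(\rho_0+\rho_1)/\mu$ by (2), and (5) follows from $|h|\le1/\mu$.

Otherwise, add a constant to $\chi$ so that it ends at $y$. It then starts at a value at least $y+\Delta$. Consider the Lipschitz function $u=\rho\,h(\chi)$ along the path. Where $0<\chi<\Lambda$, write $\chi=\Theta(s)$. By (1)–(3), almost everywhere on this set,
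$$
-u'=\frac{(s+\tau)\cos\alpha-(\tau\cos\alpha-\sin\alpha)}{R(s)}=\frac{s\cos\alpha+\sin\alpha}{R(s)}\le1 .
$$
At all other times $h(\chi)$ takes an extreme value, so its derivative along the path vanishes wherever it exists. There $|u'|=|\rho'|/\mu\le1$ almost everywhere. Integrating, and using that $h$ is nondecreasing, gives (5).

We now go through Definition 2. In case 1, $y=0$ gives $L\ge(\rho_0+\rho_1)/\mu=\ell$. In case 2, the standard path has $\rho'=-\mu$ throughout, and $y\to\infty$ gives $L\ge(\rho_0-\rho_1)/\mu=\ell$. In case 3, let $k$ be the scale factor and take $y=\Theta(b)$. Then
$$
L\ge kR(a)H(a)-kR(b)H(b)=k(b-a)=\ell. \qquad\blacksquare
$$

Since (5) applies to the standard path itself, the proof also gives
$$
\ell(\rho_0,\rho_1,\Delta)=\sup_y\,\bigl[\rho_0\,h(y+\Delta)-\rho_1\,h(y)\bigr]. \tag{6}
$$
In particular, $\ell$ is continuous, and it is nondecreasing in $\Delta$.

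For $Q\ne O$ take $\chi_Q\in[0,2\pi)$. When $\chi_Q>0$ there are two candidates:

- the *direct path* is the standard path from $Q$ to $P$ with $\Delta=\chi_Q$;
- the *reversed path* is the standard path from $P$ to $Q$ with $\Delta=2\pi-\chi_Q$, travelled from $Q$ to $P$.

**Theorem 2.** *Let $0<\delta<\pi$ and $0\le\Gamma\le\pi/2$. If $Q=O$ or $\chi_Q=0$, the arc $E_0$ from $Q$ to $P$ is a shortest path. For every other $Q$, the shorter of the direct and reversed paths is a shortest path. In particular, from every point of the plane there is a shortest path of type*
$$
\begin{array}{lll}
E_1^+*E_2^-S^-E_1^- & \text{or}\quad E_1^+S^+E_2^+*E_1^- & \text{if }\Gamma>\delta/2,\\[2pt]
S^+E_1^+*E_2^-S^- & \text{or}\quad S^+E_2^+*E_1^-S^- & \text{if }\Gamma\le\delta/2 .
\end{array}
$$

*Proof.* The first assertion follows from $|\rho'|\le\mu$. For the second, a feasible path from $Q$ to $P$ either meets $O$ or has drop $\chi_Q+2\pi n$ for some integer $n$. If it meets $O$ or $n\ge0$, it is no shorter than the direct path, by Theorem 1. If $n<0$, its reversal has drop at least $2\pi-\chi_Q$, so it is no shorter than the reversed path. The words come from the tables and Definition 2. $\blacksquare$

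This contains Theorem 4 of [8] and completes the optimization. The following sections describe the paths just found.

## 4 Optimal paths from the circle $C(P)$

Let $C(P)$ be the circle through $P$ centred at $O$. On it $\chi_Q=\psi_Q$. Since $\ell$ is nondecreasing in $\Delta$, the direct path is optimal for $\psi_Q\le\pi$ and the reversed path for $\psi_Q\ge\pi$. It therefore suffices to describe the upper semicircle.

By (3), the radii of $\gamma$ at its finite switching values are
$$
r_*=\frac{\sin(\delta/2)}{\cos\Gamma}=\frac{\sin\delta}{\cos\phi_1+\cos\phi_2},\qquad r_i=\frac1{|\sin\phi_i|}\quad(i=1,2).
$$
For the rest of this section assume $0\le\phi_1<\phi_2\le\pi/2$, which is the Side case with its two borderlines. Put
$$
\psi_{R_1}=\frac{\sin\delta}{\cos\phi_1\cos\phi_2}\ln\frac{\cos\phi_1+\cos\phi_2}{\sin\phi_2\sin\delta},\qquad
\psi_{R_2}=\psi_{R_1}+\delta+\tan\phi_1\ln\frac{\sin\phi_1}{\sin\phi_2}.
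$$
If $\phi_2=\pi/2$, read $\psi_{R_1}=\cot(\delta/2)$. If $\phi_1=0$, read the last term as zero.

**Theorem 3.** *Let $0\le\phi_1<\phi_2\le\pi/2$, and let $Q\in C(P)$ with $0<\psi_Q\le\pi$. A shortest path from $Q$ to $P$ is of type*

- *$E_1^+*E_2^-$ if $\psi_Q\le\psi_{R_1}$;*
- *$E_1^+*E_2^-S^-$ if $\psi_{R_1}<\psi_Q<\psi_{R_2}$;*
- *$E_1^+*E_1^-$ through $O$ if $\psi_Q\ge\psi_{R_2}$.*

*If $\psi_Q=\psi_{R_2}$ and $\phi_1>0$, there is also a one-parameter family of shortest paths of type $E_1^+*E_2^-S^-E_1^-$, one of which has last arc of zero length.*

*Proof.* By (2), the arc $E_2^-$ of $\gamma$ has drop $(\tan\phi_2-\tan\phi_1)\ln(r_2/r_*)=\psi_{R_1}$. If $\phi_2=\pi/2$, it is instead an arc of the unit circle, with drop $\sigma_2-\sigma_*=\cot(\delta/2)$. Along $S^-$ the angle $\psi$ decreases by $\delta$, so the drop is $\delta-\tau\ln(r_1/r_2)$, or $\delta$ if $\phi_1=0$. Hence $\Lambda=\psi_{R_2}$, which gives the third item.

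The radius $R$ is minimal at $\sigma_*$. So for each $b>\sigma_*$ there is an $a\le\sigma_*$ with $R(a)=R(b)$, and $\gamma[a,b]$ has drop $\Lambda-\Theta(b)$. This drop covers $(0,\psi_{R_1}]$ for $b\le\sigma_2$, and $(\psi_{R_1},\psi_{R_2})$ for $\sigma_2<b<\sigma_1$. The first two items follow.

For every $b\ge\sigma_1$ the drop is $\Lambda$, and $R(a)=-\mu(a+\tau)$, $R(b)=\mu(b+\tau)$. The scaled arc therefore has length $2\rho_P/\mu$, the same as the path through $O$. $\blacksquare$

**Remark 2.** This is Theorem 6 of [8], where $\psi_{R_2}$ is printed with $\tan\phi_2$ in place of $\tan\phi_1$. The borderline formula in Section 6 of [8] agrees with ours.

The switching loci, found in Propositions 4 and 5 of [8], follow at once. Let $M=P\gamma(\sigma_*)/\gamma(\sigma_2)$, a point of radius $\rho_Pr_*/r_2$.

**Proposition 2.** *In the first case of Theorem 3, the switch lies on the arc of $E_2$ from $P$ to $M$. In the second, the two switches lie on the circular arcs $M\zeta(\eta)$ and $P\zeta(\eta)$, where*
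$$
\zeta(\eta)=\frac{\sin\eta}{\sin\phi_2}\,e^{i(\phi_2-\eta)},\qquad \phi_1<\eta<\phi_2 .
$$

*Proof.* The path is $s\mapsto P\gamma(s)/\gamma(b)$, and it switches at $\sigma_*$ and, if $b>\sigma_2$, at $\sigma_2$. For $b\le\sigma_2$ the arc $\gamma[\sigma_*,b]$ is part of the spiral arc $\gamma[\sigma_*,\sigma_2]$, which gives the first claim. On the straight arc, $\gamma(\cot\eta)$ is a constant multiple of $e^{i\eta}/\sin\eta$. Thus $\gamma(\sigma_2)/\gamma(b)=\zeta(\eta)$ for $b=\cot\eta$. $\blacksquare$

## 5 Partition of the motion plane

We return to all $0<\delta<\pi$ and $0\le\Gamma\le\pi/2$, and first decide between the two candidates of Theorem 2. The direct path is optimal exactly where
$$
F(\rho,\chi):=\ell(\rho,\rho_P,\chi)-\ell(\rho_P,\rho,2\pi-\chi)\le0 .
$$

**Proposition 3.** *The function $F$ is continuous and nondecreasing in $\chi$. If $\Lambda\le\pi$, the direct path is optimal for $\chi_Q\le\pi$ and the reversed path for $\chi_Q\ge\pi$. If $\pi<\Lambda<\infty$, the same holds with $\pi$ replaced by the unique zero $\kappa(\rho_Q)$ of $F(\rho_Q,\cdot)$, and $\kappa$ is continuous.*

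*Proof.* The first assertion follows from (6). The second holds because $\ell$ takes its largest value, $(\rho_0+\rho_1)/\mu$, for all $\Delta\ge\Lambda$.

For $\Delta<\Lambda<\infty$, the supremum in (6) is attained with $[y,y+\Delta]$ a proper subinterval of $[0,\Lambda]$. Enlarging that interval within $[0,\Lambda]$ strictly increases the bracket, so $\ell$ is strictly increasing for $\Delta\le\Lambda$. If $\Lambda>\pi$, one of $\chi$ and $2\pi-\chi$ is less than $\Lambda$, so $F$ is strictly increasing in $\chi$. Since $\ell\to|\rho_0-\rho_1|/\mu$ as $\Delta\to0$, it changes sign on $(0,2\pi)$. Its zero is unique, and hence continuous in $\rho$. $\blacksquare$

The case $\Lambda>\pi$ does occur. For $\phi_2=\pi/2$ and $\delta\le\pi/6$ we have $\Lambda>\cot(\delta/2)>\pi$.

If $\Lambda\le\pi$ we select the direct path where $\chi_Q\le\pi$, and if $\Lambda>\pi$ we select it where $F\le0$. Elsewhere we select the reversed path. A *region* is the set of points assigned a given word. To describe the borders, define for each finite switching value $\sigma$ the curves
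$$
A_\sigma=\{P\gamma(\sigma)/\gamma(b):b\ge\sigma\},\qquad B_\sigma=\{P\gamma(a)/\gamma(\sigma):a\le\sigma\}.
$$
The first runs from $P$ to $O$, and the second from $P$ to infinity. Along both we follow $\chi$ continuously from the value $0$ at $P$; it is nondecreasing.

**Theorem 4.** *For $0<\delta<\pi$ and $0\le\Gamma\le\pi/2$, the plane is partitioned into at most 15 regions, each with one word that describes a shortest path from all its points. The words are among $E_0^+*E_0^-$, the following direct words, and their reversals.*

| Case | Direct words |
|---|---|
| $\phi_1\ge0$ | $E_1^+*E_2^-$, $\ E_1^+*E_2^-S^-$, $\ E_2^-S^-$, $\ S^-$, $\ E_2^-S^-E_1^-$, $\ S^-E_1^-$ |
| $\phi_1<0$ | $E_1^+*E_2^-$, $\ E_1^+*E_2^-S^-$, $\ E_2^-S^-$, $\ S^-$, $\ S^+$, $\ S^+E_1^+$, $\ S^+E_1^+*E_2^-$, $\ S^+E_1^+*E_2^-S^-$ |

*The borders lie on the curve $\chi=0$, the curves $A_\sigma$ and $B_\sigma$, and their images under $z\mapsto P^2/z$, together with the curves $\chi=\pm\Lambda$ if $\Lambda\le\pi$, or the set $F=0$ if $\Lambda>\pi$. All these, apart from $F=0$, consist of finitely many arcs of spirals $E_i$, of lines, and of circles through $O$.*

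*Proof.* Consider the direct path, with $\Delta=\chi_Q$. For $\Delta\ge\Lambda$ its word is $E_0^+*E_0^-$. Case 2 of Definition 2 has word $E_1^+*E_2^-$, and by (4) it applies exactly on the outer side of $B_{\sigma_2}$.

In case 3 we have $Q=P\gamma(a)/\gamma(b)$, and the word is the part of the table in Section 3 between $a$ and $b$. It is determined by the positions of $a$ and $b$ relative to the switching values. For $Q$ off the curves $A_\sigma$ and $B_\sigma$, Proposition 1 gives these positions:

- $a>\sigma$ exactly when $A_\sigma$ has a point with $\chi=\Delta$ and radius greater than $\rho_Q$;
- $b<\sigma$ exactly when $B_\sigma$ has a point with $\chi=\Delta$ and radius less than $\rho_Q$.

So for $0<\Delta<\Lambda$ the direct word changes only across these curves.

Multiplication by $P/Q$ carries a path from $P$ to $Q$ to a path from $P^2/Q$ to $P$; this is the transformation used in [8]. Hence the reversed word at $Q$ is the reversal of the direct word at $P^2/Q$. Together with Proposition 3, this gives the list of borders. Their shapes follow because $z\mapsto1/z$ preserves each family $E_i$ and sends lines missing $O$ to circles through $O$.

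Finally, a four-letter word has ten blocks of consecutive letters. Those made of a single spiral are degenerate forms of longer blocks. For $\phi_1>0$ the full word has drop $\Lambda$, so it does not occur in case 3. The remaining blocks are those listed. Adding the reversals and $E_0^+*E_0^-$, which also covers $Q=O$ and $\chi_Q=0$, gives at most $6+6+1=13$ words for $\phi_1\ge0$. For $\phi_1<0$ it gives $8+8-2+1=15$, since $S^+$ and $S^-$ are reversals of each other. $\blacksquare$

## 6 Synthesis for every sensor orientation

Theorems 2 and 4 already cover the Frontal, Side and Lateral cases and their borderlines. For every $0\le\Gamma<\pi/2$, adding the drops of the arcs of $\gamma$ as in Theorem 3 gives
$$
\Lambda=\delta+\tan\phi_2\,\ln\frac{r_2}{r_*}-\tan\phi_1\,\ln\frac{r_1}{r_*},
$$
understood as a limit when $\phi_1=0$ or $\phi_2=\pi/2$. For the symmetric frontal sensor this is $\Lambda=2\phi_2-4\tan\phi_2\ln\sin\phi_2$.

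**Remark 3.** Theorem 6 of [8] is stated without a hypothesis on $\Gamma$, but it describes the Side case, as our Theorem 3 does. It does not extend unchanged to the Lateral case. There $\sigma_2<0<\sigma_1$, so $\gamma[-b,b]$ is straight for small $b$, and points of $C(P)$ near $P$ are joined to $P$ by a chord. Theorems 2 and 4 give the synthesis in that case.

Two symmetries, also used in [8], remove the normalization of $\Gamma$. Replacing $\Gamma$ by $\Gamma+\pi$ leaves $K$ unchanged modulo $2\pi$ and exchanges forward with backward motion. Reflection in the real axis replaces $\Gamma$ by $-\Gamma$ and exchanges $E_1$ with $E_2$. These operations preserve length and bring any $\Gamma$ into $[0,\pi/2]$. With the corresponding changes of letters, Theorems 2 and 4 therefore give the synthesis for every orientation.

## 7 Conclusions and future work

For every sensor orientation and every aperture in $(0,\pi)$, with passage through the landmark allowed, the shortest path synthesis follows from the curve defined by (3) and the inequality (5). The same two ingredients give existence, the finite language and the partition of the plane. When $\Lambda>\pi$, the border between direct and reversed paths is specified by the scalar equation $F=0$, for which we have no closed-form solution. Since the verification rests on the support function of $K$, it may also be useful for vehicles carrying several sensor cones.

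## Appendix: Proof of Proposition 1

Off the tails, $\Theta$ is a decreasing homeomorphism onto $(0,\Lambda)$. Define $g$ on $(0,\Lambda)$ by $g(\Theta(s))=\ln R(s)$. It is continuous and piecewise smooth, and by (2),
$$
g'(\Theta(s))=-\frac{\mu\cos\alpha_s}{\sin(\alpha_s-\phi_0)} .
$$
As a function of $\alpha_s$, the right side has derivative $\mu^2/\sin^2(\alpha_s-\phi_0)>0$. Both $\alpha_s$ and $\Theta(s)$ are nonincreasing in $s$. Hence $g$ is convex, and it is affine only where $\alpha_s$ is constant.

Let $y=\Theta(b)$ decrease through $(0,\Lambda-\Delta)$, with $\Theta(a)=y+\Delta$. Then $a$ and $b$ increase continuously, and
$$
\ln\frac{R(a)}{R(b)}=g(y+\Delta)-g(y)
$$
does not increase, by convexity. If it takes the same value at $y_1<y_2$, then $g$ is affine on $[y_1,y_2+\Delta]$. The two arcs then lie on one spiral and have the same drop, so they are similar.

As $y\to0$, the parameter $a$ has a finite limit, while $b$ tends either to $+\infty$ or to the start of a tail. In the latter case the family continues with $a$ fixed and $b$ running along the tail, where $R$ is strictly increasing. In both cases $b\to+\infty$ and the ratio tends to $0$.

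If $\Gamma<\pi/2$, the same argument applies as $y\to\Lambda-\Delta$. There $b$ has a finite limit and $a\to-\infty$, along a tail if there is one, so the ratio tends to $\infty$. If $\Gamma=\pi/2$, then for large $y$ the whole arc lies on the initial spiral, and (4) gives the ratio $e^{\Delta/(2\tau)}$.

Every arc with drop $\Delta$ has now been listed, and the intermediate value theorem gives the stated ranges. $\blacksquare$
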